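# ℓ¹-Analysis Minimization and Critical Sampling Rates: When Is Recovery Stable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the basis pursuit with Gaussian measurements reacts to model errors and to noise of unknown size. The regularizer is an arbitrary seminorm on $\mathbb R^n$, such as $\|\Psi\cdot\|_1$ for any analysis operator $\Psi$, and $\kappa$ denotes its Euclidean distortion. Suppose that a fixed signal is $\ell^2$-close to a vector of low complexity. We show that the equality-constrained program amplifies this distance and the noise by a factor $O(R)$, with failure probability at most $3e^{-m/(2R^2)}$. This holds for every number of measurements $m<n$ above the exact-recovery threshold of that vector, except in $O(\log(\kappa n))$ windows of relative length $O(1/R)$.

For Gaussian noise, we also prove an exact identity between the error and the growth of the optimal value with $m$. If $\kappa=n^{O(1)}$, it implies that the output is, on a logarithmic average over $m$, a near-best approximation among all vectors of no larger seminorm. This holds down to the noise level and to relative accuracy $n^{-O(1)}$, as long as the optimal value is positive. Counterexamples show that the logarithm is optimal and that exceptional sampling rates do occur. The latter refutes a suggestion of Genzel, Kutyniok, and März.

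## 1 Introduction

Compressed sensing [CRT06, Don06] aims to recover a structured signal $x^*\in\mathbb R^n$ from $m<n$ measurements $y=Ax^*+\xi$. If the structure is expressed by an *analysis operator* $\Psi\in\mathbb R^{N\times n}$, the standard decoder is the *basis pursuit*

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad \|Ax-y\|\le\eta, \tag{BP$_\eta$}$$

with $f=\|\Psi\cdot\|_1$. For Gaussian $A$ and noiseless data, exact recovery has a phase transition at the squared conic mean width of $f$ at $x^*$ [CRPW12, ALMT14]. Genzel, Kutyniok, and März [GKM21] bounded this threshold by an explicit function $\mathcal M(\Psi,x^*)$. Signals from applications usually have no vanishing analysis coefficients, and their threshold is close to $n$. The relevant quantity is then the error made below the threshold.

### 1.1 Does Closeness to a Simple Signal Explain the Accuracy of the Basis Pursuit?

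The stability theorem [GKM21, Thm. 2.8] replaces $x^*$ by a *surrogate* $\bar x$ of low complexity and bounds the error in terms of $\|x^*-\bar x\|$. It requires a known noise bound $\eta\ge\|\xi\|$, and the surrogate must be rescaled so that $f(\bar x)=f(x^*)$.

Rescaling can be expensive. For $\Psi=I$, the signal $(1,\varepsilon/\sqrt{n-1},\dots,\varepsilon/\sqrt{n-1})$ has distance $\varepsilon$ from the first unit vector, but distance $\varepsilon\sqrt n$ from its rescaled version. It is suggested in [GKM21, Rem. 2.9(1)] that rescaling is unnecessary.

For $\Psi=I$, Wojtaszczyk [Woj10] proved a guarantee that needs neither requirement, using the geometry of the cross-polytope. For general regularizers, three questions arise:

- **(Q1)** *Stability.* Is the program with $\eta=0$ stable under $\ell^2$-perturbations of the signal and under unknown noise?
- **(Q2)** *Optimality.* How does its error compare with that of the best possible tuning, and how many measurements does a given accuracy require?
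- **(Q3)** *Limits.* Which losses are unavoidable?

### 1.2 Main Contributions and Overview

Section 2 treats (Q1) and (Q2) for Gaussian measurements and arbitrary seminorms. Theorem 2.4 attaches $O(\log(\kappa n))$ *critical widths* to a surrogate and a target accuracy. It gives an error bound of the classical form, without rescaling and without knowledge of the noise level. The usual oversampling margin is replaced by the distance from $\sqrt m$ to the nearest critical width. For signals that are analysis-sparse in the traditional sense, Theorem 2.6 gives a uniform guarantee whose critical widths depend only on $\Psi$.

For Gaussian noise, Theorem 2.8 is an exact *area identity* for the error. It also controls the errors near the critical widths, and leads to an oracle inequality in a weighted sum over $m$ (Theorem 2.9). Corollary 2.10 identifies the number of measurements below which a given accuracy is out of reach for every $\eta$. Above it, this accuracy is attained in the summed sense, up to a logarithm and the noise level.

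Section 3 contains applications and addresses (Q3). Rescaling cannot be dropped at all sampling rates (Proposition 3.1), and the order $\log(\kappa n)$ cannot be improved, even for $\ell^1$-analysis norms (Theorem 3.2). Sections 4 and 5 discuss earlier work and open problems. The proofs are in Section 6 and Appendix A.

### 1.3 General Notation

We write $\|\cdot\|$ for the Euclidean and the operator norm, $B^n$ and $S^{n-1}$ for the Euclidean unit ball and sphere, and $e_j$ for the unit vectors. The letter $g$ denotes standard Gaussian variables and vectors. The *mean width* of a set is $w(K)=\mathbb E\sup_{h\in K}\langle g,h\rangle$, with $w(\emptyset)=0$. We put $\gamma_m=w(B^m)\in[\sqrt{m-1},\sqrt m]$ and $\mathbb E[X;\mathcal A]=\mathbb E[X\mathbf 1_{\mathcal A}]$. The letters $C,c$ denote positive numerical constants.

## 2 Main Results

### 2.1 Model Setup and Notation

**Model 2.1** (Gaussian Measurements). Let $n\ge2$, and let $a_1,\dots,a_n$ be independent standard Gaussian vectors in $\mathbb R^n$. The matrix $A=A_m$ has rows $a_1,\dots,a_m$.

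**Definition & Notation 2.2.** Throughout, $f\ne0$ is a seminorm on $\mathbb R^n$, and $P$ is the orthogonal projection onto $(\ker f)^\perp$.

1. Let $L_\pm>0$ be the best constants in $L_-\|Px\|\le f(x)\le L_+\|Px\|$. The *distortion* of $f$ is $\kappa=L_+/L_-$.
2. The *descent cone* $\mathcal D(\bar x)$ is the conic hull of $\{h: f(\bar x+h)\le f(\bar x)\}$. Its *conic mean width* is $w_\wedge(\bar x)=w(\mathcal D(\bar x)\cap S^{n-1})$.

For $f=\|\Psi\cdot\|_1$ and $\bar x\notin\ker\Psi$, one has $w_\wedge(\bar x)^2\le\mathcal M(\Psi,\bar x)$ [GKM21, Thm. 6.8]. Sampling conditions in terms of $w_\wedge$ can therefore be checked with that explicit function.

### 2.2 Critical Widths and Noise-Blind Recovery

The local mean width of [MPTJ07, GKM21] describes one sublevel set of $f$ at varying scales. We fix the scale and vary the level.

**Definition 2.3** (Critical Widths). For $\bar x\in\mathbb R^n$, $t>0$, and $s\ge0$, let
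$$K_s=\{h\in B^n: f(\bar x+th)\le f(\bar x)+ts\}.$$
With $J=\lceil\log_2(\kappa\sqrt n)\rceil$, the *critical widths* and the *gap* at $m$ are
$$W_j=w(K_{2^{-j}L_+}),\quad j=0,\dots,J,\qquad \Delta_m(\bar x,t)=\min_{0\le j\le J}|\sqrt m-W_j|.$$

**Theorem 2.4** (Noise-Blind Recovery). *Let $\bar x\in\mathbb R^n$ and $t,u>0$. Assume that $(w_\wedge(\bar x)+2)^2\le m<n$ and $\Delta:=\Delta_m(\bar x,t)-u-1>0$. With probability at least $1-2e^{-u^2/2}$, the following holds for all $y\in\mathbb R^m$ and $\eta\ge0$: if*
$$\|y-A\bar x\|+\eta\le t\Delta,$$
*then every minimizer $\hat x$ of* (BP$_\eta$) *satisfies $\|\hat x-\bar x\|\le2t$.*

The vector $\bar x$ need not be feasible, and $\eta=0$ is allowed. This yields our answer to (Q1).

**Corollary 2.5** ($\ell^2/\ell^2$-Stability Outside Few Windows). *For $\bar x\in\mathbb R^n$, $\varepsilon>0$, and $R\ge8$, there are $J+1$ intervals of the form $[k,(1+64/R)k]$ with the following property. Let $m$ lie outside these intervals, with $(w_\wedge(\bar x)+2)^2\le m<n$, and fix $x^*\in\mathbb R^n$. With probability at least $1-3e^{-m/(2R^2)}$, for every $\xi$ such that*
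$$\|x^*-\bar x\|+\|\xi\|/\sqrt m\le\varepsilon,$$
*all minimizers of* (BP$_0$) *with $y=Ax^*+\xi$ satisfy $\|\hat x-x^*\|\le3R\varepsilon$.*

If $\kappa\le n^q$ with $q\geq 1$, the windows cover a fraction of at most $Cq/R$ of $[1,n]$ on a logarithmic scale. Their positions may depend on $\bar x$ and $\varepsilon$. For traditional analysis sparsity this dependence disappears.

**Theorem 2.6** (Uniform Noise-Blind Recovery). *Let $f=\|\Psi\cdot\|_1$, $1\le S\le N$, and $u>0$. Assume that $m<n$,*
$$\sqrt m\ge w\big(\{h\in B^n:\|\Psi h\|_1\le8\sqrt S\,\|\Psi\|\}\big)+1, \tag{2.1}$$
*and $\Delta:=\Delta_m(0,1)-u-1>0$. With probability at least $1-2e^{-u^2/2}$, for all $\bar x$ with $\|\Psi\bar x\|_0\le S$, all $y$, and all $\eta\ge0$, every minimizer of* (BP$_\eta$) *satisfies*
$$\|\hat x-\bar x\|\le\frac{4(\|y-A\bar x\|+\eta)}{\Delta}.$$

**Remark 2.7.** Suppose that $k<n$ measurements are available, where $\sqrt k\ge32(J+2)$ and $k/4$ satisfies (2.1). The critical widths cut $[\sqrt k/2,\sqrt k]$ into at most $J+2$ pieces. Hence some $m\in[k/4,k]$, depending only on $\Psi$ and $k$, has $\Delta_m(0,1)\ge\frac{\sqrt k}{4(J+2)}-1$. For this $m$ and $u=\frac{\sqrt k}{16(J+2)}$, the error bound for $\eta=0$ is at most $32(J+2)\|y-A\bar x\|/\sqrt k$.

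### 2.3 The Area Identity

We now follow the program as measurements are added. In this subsection and the next,
$$y_i=\langle a_i,x^*\rangle+\sigma g_i,$$
where $x^*$ is fixed, $\sigma\ge0$, and the $g_i$ are standard Gaussian and independent of each other and of the $a_i$. The tolerance $\eta\ge0$ is deterministic and the same for all $m$. It need not be related to $\sigma$. Put
$$\operatorname{err}(x)=(\|x-x^*\|^2+\sigma^2)^{1/2}.$$

Let $V_m$ and $\hat x_m$ be the optimal value and a minimizer for the first $m$ measurements, so that $0=:V_0\le V_1\le\dots\le V_n$. With $B_*=\{v:\langle v,x\rangle\le f(x)\text{ for all }x\}$, duality gives
$$V_m=\max\{\langle\nu,y\rangle-\eta\|\nu\|:\ \nu\in\mathbb R^m,\ A_m^{\mathsf T}\nu\in B_*\}. \tag{2.2}$$
Let $\nu^{(m)}$ be the maximizer of least norm. It vanishes exactly when $V_m=0$.

**Theorem 2.8** (Area Identity). *Let $\dim\ker f<m<n$. Almost surely on $\{V_m>0\}$, the minimizer $\hat x_m$ is unique. For every Borel function $\phi:[0,\infty)\to[0,\infty)$,*
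$$\mathbb E\big[\phi(V_m)\,\|\nu^{(m)}\|\operatorname{err}(\hat x_m)\big]=\gamma_m\,\mathbb E\int_{V_{m-1}}^{V_{m+1}}\phi(s)\,ds. \tag{2.3}$$

The integrals telescope. For example, if $f$ is a norm and $\sigma=\eta=0$, then
$$\sum_{m=1}^{n-1}\frac1{\gamma_m}\mathbb E\big[\|\nu^{(m)}\|\,\|\hat x_m-x^*\|\big]=f(x^*)+\mathbb EV_{n-1}-\mathbb EV_1.$$
A large error forces the optimal value to grow quickly, and this cannot happen for many $m$.

### 2.4 Near-Best Approximation

Let $\rho(s)=\min\{\|x-x^*\|:f(x)\le s\}$. No vector of seminorm at most $V_m$ has error below $\rho(V_m)$. For $\eta=0$, this covers every solution of the Lasso or of the basis pursuit with the same data, even if its parameter is chosen with knowledge of $x^*$.

**Theorem 2.9** (Oracle Inequalities). *In the setting of Subsection 2.3, the following hold.*

*(i) For every $\bar x\in\mathbb R^n$,*
$$\sum_{m=1}^{n-1}\frac1m\,\mathbb E\big[\operatorname{err}(\hat x_m);\,V_m>f(\bar x)\big]\le C\log(\kappa n)\operatorname{err}(\bar x).$$

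*(ii) For every $\varepsilon>0$ with $\varepsilon\ge\sigma$,*
$$\sum_{m=1}^{n-1}\frac1m\,\mathbb E\Big[\frac{\|\hat x_m-x^*\|}{\max\{\rho(V_m),\varepsilon\}};\,V_m>0\Big]\le C\log\Big(\kappa n\Big(1+\frac{\|x^*\|}{\varepsilon}\Big)\Big).$$

The weights $1/m$ add up to at least $\log n$. If $\kappa\le n^q$ and $\|x^*\|\le n^q\varepsilon$ with $q\ge1$, the weighted average of the expectations in (ii) is therefore at most $Cq$. No sparsity of any kind is assumed. For $\eta=0$ and $m>\dim\ker f$, the event $V_m>0$ is almost sure unless $\sigma=f(x^*)=0$.

To locate the sampling rate for an accuracy $0<\varepsilon<\|Px^*\|$, put
$$s_\varepsilon=\min_{\|x-x^*\|\le\varepsilon}f(x),\qquad T_\varepsilon=\Big\{\frac{(x^*-x,\sigma)}{\operatorname{err}(x)}: f(x)\le s_\varepsilon\Big\}\subset S^{n}.$$

**Corollary 2.10** (Sampling Rate for a Given Accuracy). *Let $u>0$ and $m_0<n$.*

*(i) If $\sqrt{m_0}\le w(T_\varepsilon)-u$, then with probability at least $1-e^{-u^2/2}$, all minimizers for $m_0$ measurements and all $\eta\ge0$ satisfy $\|\hat x-x^*\|>\varepsilon$.*

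*(ii) If $\sqrt{m_0}\ge w(T_\varepsilon)+u+1$ and $\eta=0$, there is an event $\mathcal G$ of probability at least $1-e^{-u^2/2}$ such that*
$$\sum_{m=m_0}^{n-1}\frac1m\,\mathbb E\big[\|\hat x_m-x^*\|;\mathcal G\big]\le C\log(\kappa n)\,(\varepsilon+\sigma).$$

## 3 Applications and Counterexamples

### 3.1 Frames, Total Variation, and Interpolation

**Frames.** If $\Psi$ is a frame with bounds $a\le b$, then $\kappa\le\sqrt{Nb/a}$. By the Sudakov–Fernique inequality, the width in (2.1) is at most $\sqrt{b/a}$ times that of $\{v\in B^N:\|v\|_1\le8\sqrt S\}$. The latter is at most $C\sqrt{S\log(eN/S)}$ [PV13]. Thus (2.1) holds for $m\ge C(b/a)S\log(eN/S)$, which is the rate obtained in [KR15] for a known noise level.

**Total variation.** Let $f(x)=\sum_{i\sim j}|x_i-x_j|$ on a connected simple graph with $n$ vertices. Then $\|Px\|\le\sqrt n f(x)$ and $f(x)\le n^{3/2}\|x\|$, so $\kappa\le n^2$. For the path, surrogates with $s\le n/8$ equidistant jumps have $w_\wedge^2\le Cs\log^2n$ [GMS22]. Corollary 2.5 gives $\ell^2/\ell^2$-stability around them from this rate on, outside $O(\log n)$ windows.

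**Minimum-norm interpolation.** For any norm, the choice $x^*=\bar x=0$ and $\eta=0$ in Theorem 2.9(i) gives
$$\sum_{m<n}\frac1m\,\mathbb E\|\hat x_m\|\le C\sigma\log(\kappa n).$$
This bounds the total mass of all peaks of the error curve when Gaussian noise is interpolated.

### 3.2 Rescaling Cannot Be Dropped at Every Sampling Rate

**Proposition 3.1.** *Let $3\le m<n$ and $0<\varepsilon\le1$. There is an analysis operator with $\kappa\le Cn^5/\varepsilon$ and $\mathcal M(\Psi,e_1)\le2\log n+2$ such that, for $x^*=e_1+\varepsilon e_n$ and $y=Ax^*$, with probability at least $0.96$ every minimizer of* (BP$_0$) *satisfies*
$$\|\hat x-x^*\|\ge\varepsilon\sqrt m/20.$$

If [GKM21, Thm. 2.8] held with the unscaled surrogate $e_1$, it would give an error of at most $\varepsilon$ with probability $1-e^{-2}$ for all $m\ge C\log n$. So that version is false, even with an additional constant factor.

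### 3.3 The Logarithm Is Optimal

**Theorem 3.2.** *Let $m_0\ge100$ and $\Gamma\ge1000$ be integers, and let $n=9\Gamma^2m_0+2$. There are an analysis operator with $\kappa\le e^{11\Gamma}$ and vectors $x^*,\bar x$ with*
$$\|x^*-\bar x\|=1,\qquad w_\wedge(\bar x)+1\le\sqrt{m_0}/2,$$
*such that the following holds for each $m\in[m_0,2m_0]$ with probability at least $1-Ce^{-cm_0}$. For $y=Ax^*$ and $\eta=0$, we have $V_m>f(\bar x)$, and every minimizer satisfies $\|\hat x-x^*\|>\Gamma/100$.*

For large $m_0$ and $\Gamma\ge\log m_0$, both sides of Theorem 2.9(i) are of order $\Gamma$. For $\Gamma=\lceil\log m_0\rceil$ and $R=\Gamma/300$, the windows of Corollary 2.5 must cover all integers in $[m_0,2m_0]$, which takes at least $c\log(\kappa n)$ of them. In neither result can $\log(\kappa n)$ be replaced by a function of smaller order.

## 4 Related Literature

### 4.1 Noise-Blind Compressed Sensing

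The closest predecessor of Subsection 2.2 is [Woj10]. Its idea, which we use, is to represent the perturbation exactly by a vector of small norm. This is known as the *quotient property*. Extensions to other random ensembles appear in [DPW09, Fou14, BA18]; for redundant dictionaries, [Fou14] works with an inequality constraint. The noise-blind results of these papers concern the $\ell^1$-norm and need no exceptional windows, so our theorems do not supersede them.

Our additional observation is that Gordon's theorem gives a quotient property and a restricted lower bound for the *same* family of sets, at matching thresholds. Unless $\sqrt m$ is close to a critical width, the two properties hold at neighboring dyadic levels, whatever the seminorm.

### 4.2 Minimum-Norm Interpolation

Risk bounds for general norms at a fixed sample size are given in [KZSS21, CLvdG22, KB26, KP26, BS26]. They involve geometric parameters of the norm or structural assumptions on it. Sharp results for $\ell^1$ are in [WDY22, LW21], and error curves with many peaks are studied in [CMBK21, LW21]. Interpolation is compared with optimal tuning for ridge regression in [ZSVS24]. We are not aware of an earlier comparison that holds for all seminorms and signals and depends only logarithmically on the distortion.

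### 4.3 Area Identities

For Hilbert norms, Liang and Recht [LR23] telescope an exact formula for the increment of the interpolant's squared norm. This is the closest predecessor of Subsection 2.3, and it relies on orthogonal projections. Our terminology comes from the area theorems of coding theory [AKtB04].

Rotating a pair of Gaussian vectors is a device of Maurey and Pisier [Pis86]. It yields an equality here because the optimal value is unimodal along the rotation. The step from $m-1$ to $m+1$ also occurs in the conic Crofton formula; see [ALMT14].

## 5 Discussion and Outlook

The suggestion of [GKM21] that rescaling is unnecessary is false for individual sampling rates. For polynomial distortion, it is correct up to a constant factor at most sampling rates on a logarithmic scale.

### 5.1 Practical Scope

An instability of the equality-constrained program can be caused by the particular number of measurements. In the setting of Theorem 2.6, discarding some measurements reduces the amplification to a logarithm (Remark 2.7). The critical widths are expected values of convex programs, so they can be estimated before any data are taken. Our bounds contain the noise level as a floor and make no claim about denoising below it.

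### 5.2 Open Problems

- *Other ensembles.* All our proofs require Gaussian rows. Is there a version for matrices with independent sub-Gaussian entries?
- *Operators without exceptions.* For which redundant wavelet or shearlet frames can the windows be removed?
- *Single sampling rates.* Theorem 2.9(i) bounds the expected amplification at one $m$ by $Cm\log(\kappa n)$, whereas Proposition 3.1 exhibits only order $\sqrt m$. We have not determined the correct order.

## 6 Proofs of Main Results

Subsection 6.1 proves the noise-blind guarantees. Subsection 6.2 is independent of it and proves the area identity. Subsection 6.3 derives the oracle inequalities.

### 6.1 Proofs of Theorem 2.4, Corollary 2.5, and Theorem 2.6

**Theorem 6.1** (Gordon [Gor85, Gor88]). *Let $G\in\mathbb R^{p\times q}$ be standard Gaussian, and let $U\subset S^{p-1}$ and $T\subset B^q$ be nonempty. With probability at least $1-e^{-u^2/2}$,*
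$$\inf_{v\in U}\sup_{h\in T}\langle v,Gh\rangle>w(T)-w(U)-u.$$

This is Gordon's min–max comparison [FR13, Ch. 8] with the process $\langle g,v\rangle+\langle g',h\rangle$, followed by Gaussian concentration. It applies to $T\subset B^q$ because the squared increments differ by $2(1-\langle v,v'\rangle)(1-\langle h,h'\rangle)$, which is nonnegative and vanishes for $v=v'$.

**Lemma 6.2.** *With the notation of Definition 2.3,*
$$W_J\le w\big(\overline{\mathcal D(\bar x)}\cap B^n\big)+1\le w_\wedge(\bar x)+2.$$

*Proof.* Let $h\in K_s$ and $z=\bar x+th$. If $f(z)>f(\bar x)$, the point $z-\frac{f(z)-f(\bar x)}{f(z)}Pz$ has seminorm $f(\bar x)$ and distance at most $ts/L_-$ from $z$. In all cases, therefore, $\operatorname{dist}(h,\mathcal D(\bar x))\le s/L_-$. Projection onto a closed convex cone does not increase norms, so
$$K_s\subset\big(\overline{\mathcal D(\bar x)}\cap B^n\big)+(s/L_-)B^n.$$
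The first inequality follows from $2^{-J}L_+\le L_-/\sqrt n$.

For the second, we may assume $\mathcal D(\bar x)\ne\{0\}$. Let $X=\sup_{h\in\mathcal D(\bar x)\cap S^{n-1}}\langle g,h\rangle$. The width in the middle equals $\mathbb EX_+=w_\wedge(\bar x)+\mathbb EX_-$, and $\mathbb EX_-\le1$ because $X$ dominates a standard Gaussian variable. ∎

**Lemma 6.3.** *Assume that $m<n$, $W_J\le\sqrt m$, and $\Delta=\Delta_m(\bar x,t)-u-1>0$. There is $s>0$ with $w(K_{2s})>\sqrt m$ such that, with probability at least $1-2e^{-u^2/2}$,*
$$\text{(a) }\ \|Ah\|\ge\Delta\ \text{ for all }h\in K_s\cap S^{n-1},\qquad\text{(b) }\ \Delta B^m\subset AK_{2s}.$$

*Proof.* Since $K_{L_+}=B^n$, we have $W_0=\gamma_n\ge\sqrt m\ge W_J$. So for some $j$,
$$W_{j+1}\le\sqrt m-\Delta_m(\bar x,t),\qquad W_j\ge\sqrt m+\Delta_m(\bar x,t).$$
Put $s=2^{-j-1}L_+$. If $K_s\cap S^{n-1}$ is nonempty, apply Theorem 6.1 to $G=A^{\mathsf T}$, this set $U$, and $T=B^m$. The resulting lower bound is at least $\gamma_m-W_{j+1}-u\ge\Delta$, which gives (a).

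Next apply it to $G=A$, $U=S^{m-1}$, and $T=K_{2s}$. The support function of the compact convex set $AK_{2s}$ then exceeds $W_j-\gamma_m-u\ge\Delta$ on $S^{m-1}$, which gives (b). ∎

*Proof of Theorem 2.4.* By Lemma 6.2, we may work on the event of Lemma 6.3. By (b), $y=A(\bar x+th_0)$ for some $h_0\in K_{2s}$. Hence $f(\hat x)\le f(\bar x)+2ts$.

Suppose that $h=\hat x-\bar x$ has $\|h\|>2t$. Convexity gives
$$f\Big(\bar x+t\frac h{\|h\|}\Big)\le f(\bar x)+\frac t{\|h\|}\,2ts\le f(\bar x)+ts.$$
Thus $h/\|h\|\in K_s$, and (a) yields $\|Ah\|>2t\Delta$. This contradicts $\|Ah\|\le\eta+\|y-A\bar x\|\le t\Delta$. ∎

*Proof of Corollary 2.5.* Take $t=R\varepsilon$, and exclude those $m$ with $|\sqrt m-W_j|<4\sqrt m/R$ for some $j$. For each $j$ they lie in an interval whose endpoints have ratio $\big(\frac{1+4/R}{1-4/R}\big)^2\le1+64/R$.

We may assume $\sqrt m\ge R$, since otherwise the probability bound is void. For the remaining $m$ and $u=\sqrt m/R$, we have $\Delta\ge2\sqrt m/R$. With probability at least $1-e^{-m/2}$, we have $\|A(x^*-\bar x)\|\le2\sqrt m\|x^*-\bar x\|$, and hence $\|y-A\bar x\|\le2\varepsilon\sqrt m\le t\Delta$. Theorem 2.4 gives $\|\hat x-x^*\|\le(2R+1)\varepsilon$. ∎

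*Proof of Theorem 2.6.* Use the sets $K_s=\{h\in B^n:f(h)\le s\}$, which belong to the point $0$ and the scale $1$. Put $\lambda=2\sqrt S\|\Psi\|$. Since $\mathcal D(0)\cap B^n=\ker f\cap B^n\subset K_{4\lambda}$, Lemma 6.2 and (2.1) give $W_J\le\sqrt m$. Lemma 6.3 therefore applies, and $w(K_{2s})>\sqrt m>w(K_{4\lambda})$ shows that $\lambda\le s/2$.

Let $\zeta=\|y-A\bar x\|+\eta$ and $h=\hat x-\bar x$. By (b) and homogeneity, $f(\hat x)\le f(\bar x)+2s\zeta/\Delta$. Splitting the coefficients according to the support of $\Psi\bar x$ gives $f(\hat x)\ge f(\bar x)+f(h)-\lambda\|h\|$. Hence
$$f(h)\le\tfrac s2\|h\|+2s\zeta/\Delta.$$
If $\|h\|>4\zeta/\Delta$, then $h/\|h\|\in K_s$, and (a) gives $\|Ah\|>4\zeta$. This contradicts $\|Ah\|\le\zeta$. ∎

### 6.2 Proof of Theorem 2.8 (Rotating One Measurement)

Almost surely, $A_k$ is surjective for all $k\le n$. Then $b\mapsto\min\{f(x):A_kx=b\}$ is a seminorm whose dual ball is the compact feasible set of (2.2). The minimax theorem gives (2.2), and both optima are attained. Also, almost surely $A_{m-1}$ is injective on $\ker f$. In Steps 1–3 we fix such a realization. We select primal and dual solutions of least norm; these are measurable functions of the data.

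**Step 1: A circle of programs.** Write $r_i(x)=y_i-\langle a_i,x\rangle$ and
$$p_\theta=r_m\cos\theta+r_{m+1}\sin\theta,\qquad q_\theta=-r_m\sin\theta+r_{m+1}\cos\theta.$$
Define the $\pi$-periodic function
$$V(\theta)=\min\Big\{f(x):\sum_{i<m}r_i(x)^2+p_\theta(x)^2\le\eta^2\Big\}.$$
Let $\nu(\theta)\in\mathbb R^m$ be the dual solution of this program and $\tau(\theta)$ its last entry.

Let $\mathcal F\subset\mathbb R^{m+1}$ and $D$ be the feasible set and the concave objective of (2.2) for $m+1$ measurements. The dual of the rotated program can be written as
$$V(\theta)=\max\{D(\nu):\nu\in\mathcal F,\ (\nu_m,\nu_{m+1})\in\mathbb R(\cos\theta,\sin\theta)\}. \tag{6.1}$$
Consequently $\max V=V_{m+1}$. Moreover $V\ge V_{m-1}$, with equality at any angle $\theta_0$ such that $p_{\theta_0}(\hat x_{m-1})=0$. Such an angle exists; for $m=1$ we take $\hat x_0=0$.

**Step 2: The derivative of $V$.** Let $z$ be any minimizer at the angle $\theta$. Dual feasibility of $\nu(\theta')$ gives
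$$V(\theta')\le f(z)+\sum_{i<m}\nu_i(\theta')r_i(z)+\tau(\theta')p_{\theta'}(z)-\eta\|\nu(\theta')\|.$$
Insert $p_{\theta'}=p_\theta\cos(\theta'-\theta)+q_\theta\sin(\theta'-\theta)$. By the Cauchy–Schwarz inequality and the feasibility of $z$,
$$V(\theta')\le V(\theta)+\tau(\theta')\,q_\theta(z)\sin(\theta'-\theta). \tag{6.2}$$

The function $\tau$ is bounded because $\mathcal F$ is compact. The minimizers $z$ are bounded uniformly in $\theta$ because $f+\|A_{m-1}\cdot\|$ is a norm. So $V$ is Lipschitz.

At almost every $\theta$, the function $V$ is differentiable and $\tau$ is approximately continuous. Let $\theta'\to\theta$ in (6.2) from either side, along sequences with $\tau(\theta')\to\tau(\theta)$. We obtain
$$V'(\theta)=\tau(\theta)\,q_\theta(z)\quad\text{for almost every }\theta\text{ and every minimizer }z\text{ at }\theta. \tag{6.3}$$

**Step 3: Unimodality.** For $s\ge V_{m-1}$, the set $\{(\nu_m,\nu_{m+1}):\nu\in\mathcal F,\ D(\nu)>s\}$ is convex. It omits the origin, since a vector in $\mathcal F$ whose last two entries vanish has $D(\nu)\le V_{m-1}$. By (6.1), its set of directions in $\mathbb R/\pi\mathbb Z$ is $\{V>s\}$. This set is therefore connected, and it omits $\theta_0$.

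On $[\theta_0,\theta_0+\pi]$, the function $V$ thus rises monotonically from $V_{m-1}$ to $V_{m+1}$ and then falls monotonically back. Changing variables on both pieces and using (6.3) with the selected minimizer $z(\theta)$ gives
$$\int_0^\pi\phi(V(\theta))\,|\tau(\theta)|\,|q_\theta(z(\theta))|\,d\theta=2\int_{V_{m-1}}^{V_{m+1}}\phi(s)\,ds. \tag{6.4}$$

**Step 4: Averaging.** The pairs $(a_i,y_i)$ are i.i.d. centered Gaussian vectors. Hence the law of the rotated data does not depend on $\theta$, and the left-hand side of (6.4) has expectation
$$\pi\,\mathbb E\big[\phi(V_m)\,|\nu^{(m)}_m|\,|r_{m+1}(\hat x_m)|\big].$$
Given the first $m$ measurements, $|r_{m+1}(\hat x_m)|$ has mean $\sqrt{2/\pi}\operatorname{err}(\hat x_m)$.

Multiplying $(A_m,y)$ from the left by an orthogonal matrix $O$ preserves its law, the value $V_m$, and the set of minimizers. It maps $\nu^{(m)}$ to $O\nu^{(m)}$. Averaging over $O$ therefore replaces $|\nu^{(m)}_m|$ by $\sqrt{2/\pi}\,\|\nu^{(m)}\|/\gamma_m$. This proves (2.3).

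For uniqueness, (6.3), Fubini's theorem, and invariance in $\theta$ show that almost surely $\nu^{(m)}_mr_{m+1}$ is constant on the set of minimizers. By the orthogonal invariance just used, $\nu^{(m)}_m\ne0$ almost surely on $\{V_m>0\}$. The independent vector $a_{m+1}$ almost surely separates any two given points, so there is only one minimizer. ∎

**Remark 6.4.** Let $Q$ be a positive semidefinite quadratic form and $Z_k^2=\sum_{i\le k}Q(a_i,y_i)$. The weight $Z_m$ is invariant under $O$, and its counterpart for the rotated data is at most $Z_{m+1}$. Multiplying (6.4) by $Z_{m+1}$ and repeating Step 4 gives
$$\mathbb E\big[Z_m\phi(V_m)\|\nu^{(m)}\|\operatorname{err}(\hat x_m)\big]\le\gamma_m\,\mathbb E\Big[Z_{m+1}\int_{V_{m-1}}^{V_{m+1}}\phi(s)\,ds\Big]. \tag{6.5}$$

### 6.3 Proofs of Theorem 2.9 and Corollary 2.10

We use an elementary fact. If $[G,b]\in\mathbb R^{k\times(k+1)}$ is standard Gaussian, its kernel is a uniformly distributed line. So $G^{-1}b$ has the law of $g'/g$, with independent standard Gaussian $g'\in\mathbb R^k$ and $g\in\mathbb R$. In particular,
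$$\mathbb P[\|G^{-1}b\|>r]\le\sqrt k/r,\qquad\mathbb E\|G^{-1}b\|^{-2}=\frac1{k-2}\quad(k\ge3\text{ for the latter}). \tag{6.6}$$

*Proof of Theorem 2.9(i).* Let $\delta=\operatorname{err}(\bar x)$. If $\delta=0$, then $\bar x$ is always feasible and the sum vanishes, so assume $\delta>0$. For $m\le\dim\ker f$ we have $V_m=0$ almost surely, and these terms vanish too.

Suppose that $V_m>f(\bar x)$, and write $\nu=\nu^{(m)}$. Dual feasibility gives
$$V_m\le\langle\nu,y\rangle\le f(\bar x)+\|\nu\|\,\|y-A\bar x\|.$$
Since $A^{\mathsf T}\nu\perp\ker f$, we also have
$$0<V_m\le\langle A^{\mathsf T}\nu,\hat x_m\rangle\le\|A^{\mathsf T}\nu\|\,V_m/L_-,$$
and so $L_-\le\|A\|_F\|\nu\|$. With $Q(a,y)=(y-\langle a,\bar x\rangle)^2+\delta^2\|a\|^2/n$, these two estimates combine to
$$V_m-f(\bar x)+L_-\delta/\sqrt n\le\sqrt2\,Z_m\|\nu\|.$$

For an interval $I\subset(f(\bar x),\infty)$, apply (6.5) to
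$$\phi(s)=\frac{\mathbf 1_I(s)}{s-f(\bar x)+L_-\delta/\sqrt n}.$$
Put $Z=\max_{k\le n}Z_k/\sqrt k$. Then $\sqrt2\gamma_mZ_{m+1}/m\le2Z$, and each level lies in at most two of the intervals $(V_{m-1},V_{m+1}]$. Therefore
$$\sum_{m<n}\frac1m\mathbb E[\operatorname{err}(\hat x_m);V_m\in I]\le4\,\mathbb E\Big[Z\int_0^{V_n}\phi(s)\,ds\Big]. \tag{6.7}$$

The averages $Z_k^2/k$ form a reverse martingale. Doob's inequality gives $\mathbb EZ^4\le4\,\mathbb EQ(a_1,y_1)^2\le48\delta^4$, so $\|Z\|_{L^2}\le3\delta$. In particular, for $f(\bar x)<s<s'$,
$$\sum_{m<n}\frac1m\mathbb E[\operatorname{err}(\hat x_m);s<V_m\le s']\le12\,\delta\log\frac{s'-f(\bar x)}{s-f(\bar x)}. \tag{6.8}$$

Now take $I=(f(\bar x),\infty)$, and let $g=(g_1,\dots,g_n)$ and $Y=\|A_n^{-1}g\|$. The point $x^*+\sigma A_n^{-1}g$ is feasible for $n$ measurements, so $V_n\le f(\bar x)+L_+\delta(1+Y)$. The integral in (6.7) is therefore at most $\log(1+\kappa\sqrt n(1+Y))$. By (6.6), its $L^2$-norm is at most $C\log(\kappa n)$. The Cauchy–Schwarz inequality completes the proof. ∎

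*Proof of Theorem 2.9(ii).* Let $d_0=\|Px^*\|$, and for $0\le r\le d_0$ let $s(r)=\min\{f(x):\|x-x^*\|\le r\}$. This function is convex and satisfies
$$s(d_0)=0,\qquad s(r)\ge s(0)-L_+r,\qquad s(r)\ge L_-(d_0-r).$$
Its slopes thus lie in $[-L_+,-L_-]$.

Put $d_j=2^{-j}d_0$ and $s_j=s(d_j)$, and let $x_j$ attain $s(d_j)$. Let $k\ge0$ be minimal with $d_k\le\varepsilon$. For $j<k$ we have $\operatorname{err}(x_j)\le\sqrt2d_j$, and $V_m\le s_{j+1}$ implies $\rho(V_m)\ge d_{j+1}$. We split the sum according to the value of $V_m$.

The range $V_m>s_k$ contributes at most $C\log(\kappa n)$, by part (i) with $\bar x=x_k$ and $\operatorname{err}(x_k)\le\sqrt2\varepsilon$. If $k\ge1$, the same holds for $0<V_m\le s_1$, with $\bar x=x_0$.

For the other ranges, put $\lambda_j=(s_{j+1}-s_j)/d_{j+1}$. By convexity, $L_-\le\lambda_0\le\lambda_1\le\dots\le L_+$. For $1\le j<k$, apply (6.8) with $\bar x=x_{j-1}$. The range $s_j<V_m\le s_{j+1}$ contributes at most
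$$C\log\Big(1+\frac{\lambda_j}{2\lambda_{j-1}}\Big)\le C\log\frac{3\lambda_j}{2\lambda_{j-1}}.$$
These terms add up to at most $C(k+\log\kappa)$, and $k\le1+\log_2(1+\|x^*\|/\varepsilon)$. ∎

*Proof of Corollary 2.10.* Note that $0<s_\varepsilon<f(x^*)$. The standard Gaussian matrix $G=[A_{m_0},(g_i)_{i\le m_0}]$ satisfies $G(x^*-x,\sigma)=y-Ax$.

(i) Let $\eta=0$ and suppose that $V_{m_0}\ge s_\varepsilon$. Then $\nu=\nu^{(m_0)}\ne0$, and $\langle\nu,y-Ax\rangle\ge V_{m_0}-f(x)\ge0$ whenever $f(x)\le s_\varepsilon$. Thus $\sup_{h\in T_\varepsilon}\langle-\nu,Gh\rangle\le0$. By Theorem 6.1 with $U=S^{m_0-1}$ and $T=T_\varepsilon$, this has probability at most $e^{-u^2/2}$. Otherwise the optimal value is below $s_\varepsilon$ for every $\eta\ge0$, and the claim follows.

(ii) By Theorem 6.1 applied to $G^{\mathsf T}$ with $U=T_\varepsilon$, the event $\mathcal G=\{\inf_{h\in T_\varepsilon}\|Gh\|>0\}$ has the stated probability. On it, $V_m\ge V_{m_0}>s_\varepsilon$ for all $m\ge m_0$. Apply Theorem 2.9(i) to a point attaining $s_\varepsilon$. ∎

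## A Proofs of the Counterexamples

### A.1 Proof of Proposition 3.1

Let $M=10^6n^5/\varepsilon$. Let $\Psi$ have the rows $e_2,\dots,e_n$ and $\frac{1}{2(n-m)}(e_1\pm Me_j)$ for $m<j\le n$. Then
$$f(x)=\frac1{n-m}\sum_{j>m}\max\{|x_1|,M|x_j|\}+\sum_{j\ge2}|x_j|,$$
so $\kappa\le M+\sqrt n$.

The function $\mathcal M(\Psi,x)$ depends only on $n$, on $\|\Psi^{\mathsf T}\operatorname{sign}(\Psi x)\|$, and on the rows orthogonal to $x$ [GKM21, Defs. 2.3 and 2.4]. At $e_1$ these agree with those of the identity matrix. Hence $\mathcal M(\Psi,e_1)=\mathcal M(I,e_1)\le2\log n+2$ by [GKM21, Prop. 2.7].

Write $A=[G,b_{m+1},\dots,b_n]$ with $G$ square, and put $v_j=G^{-1}b_j$. A point $x$ is feasible exactly when
$$(x_1,\dots,x_m)=e_1+\varepsilon v_n-\sum_{j>m}x_jv_j.$$
By (6.6), with probability at least $1-0.01-0.03$ we have $\max_j\|v_j\|\le100n^{3/2}$ and $\|v_n\|\ge\sqrt m/10$.

On this event, the feasible point supported on the first $m$ coordinates has $f\le101n^2$. Every minimizer therefore satisfies $\sum_{j>m}|\hat x_j|\le101n^3/M$. Hence $\|\sum_{j>m}\hat x_jv_j\|\le\varepsilon/20$, and
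$$\|\hat x-x^*\|\ge\varepsilon\sqrt m/10-\varepsilon/20\ge\varepsilon\sqrt m/20.\qquad∎$$

### A.2 Proof of Theorem 3.2

Let $\varphi$ be the standard normal density. For $\tau\ge0$ put $F(r,\tau)=\mathbb E(\tau g-r)_+$ and $H(\alpha)=F(\alpha,1)$. The function $F$ is positively homogeneous, nonincreasing in $r$, and nondecreasing in $\tau$. From $H(\alpha)=\int_0^\infty v\varphi(\alpha+v)\,dv$ we get
$$H(\alpha)\ge\varphi(\alpha+2),\qquad H(\alpha-s)\ge e^{\alpha s/2}H(\alpha)\qquad(0\le s\le\alpha). \tag{A.1}$$

**Step 1: The operator.** Put $p=9\Gamma^2m_0$, $\omega=3\sqrt\Gamma$, and $\mu=e^{-10\Gamma}$. Write $x=(x_0,x_1,x')\in\mathbb R\times\mathbb R\times\mathbb R^p$, and let
$$\Phi(x_1,x')=\mathbb E|\omega\langle g,x'\rangle-x_1|=x_1+2F(x_1,\omega\|x'\|).$$
By the uniform law of large numbers on the sphere, some finite sample average $\tilde\Phi$ of these absolute values satisfies $|\tilde\Phi-\Phi|\le\mu\|(x_1,x')\|$. Then
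$$f(x)=|\mu x_0-x_1|+\tilde\Phi(x_1,x')$$
has the form $\|\Psi x\|_1$.

Since $\Phi\ge\max\{|x_1|,\|x'\|\}$, we have $\tilde\Phi\ge\frac12\|(x_1,x')\|$. It follows that $\frac\mu4\|x\|\le f(x)\le4\sqrt\Gamma\|x\|$, and so $\kappa\le e^{11\Gamma}$.

Let $\bar x=(4\Gamma/\mu,0,0)$ and $x^*=(4\Gamma/\mu,-1,0)$. For $\|h\|\le2\Gamma$, the first analysis coefficient of $\bar x+h$ is positive, so
$$\big|f(\bar x+h)-f(\bar x)-2F(h_1,\omega\|h'\|)\big|\le2\mu\|h\|. \tag{A.2}$$

**Step 2: The width.** By (A.2) and homogeneity, a unit vector $h\in\mathcal D(\bar x)$ satisfies $F(1,\omega\|h'\|)\le\mu$. By (A.1),
$$F\Big(1,\frac1{4\sqrt\Gamma}\Big)\ge\frac{\varphi(4\sqrt\Gamma+2)}{4\sqrt\Gamma}>\mu.$$
Hence $\|h'\|\le1/(12\Gamma)$, and $w_\wedge(\bar x)\le\sqrt2+\sqrt{m_0}/4\le\sqrt{m_0}/2-1$.

**Step 3: The feasible set.** Write $A=[b_0,b_1,B]$ and $\beta=\operatorname{dist}(b_1,\mathbb Rb_0)$. Standard Gaussian estimates [FR13, Chs. 8 and 9] show that, with probability at least $1-Ce^{-cm_0}$:

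- $\sqrt{m_0}/2\le\beta\le2\sqrt{m_0}$, $\ |\langle b_0,b_1\rangle|\le\|b_0\|^2$, and $\|b_1\|\le2\sqrt m$;
- all $m$ singular values of $B$ lie within $3\sqrt{m_0}=\sqrt p/\Gamma$ of $\sqrt p$;
- $\|Ah\|\ge\frac14\sqrt m\|h\|$ on $\mathcal D(\bar x)$, by Step 2 and Theorem 6.1.

Put $\alpha=\sqrt{\Gamma m_0}/\beta\in[\sqrt\Gamma/2,2\sqrt\Gamma]$, $\alpha_\pm=\alpha(1\pm1/\Gamma)$, and $\alpha_*=\alpha(1-1/\Gamma)^2$. Then $\alpha_*^2\ge\Gamma/5$.

With $t=h_1+1$, the point $\bar x+h$ is feasible exactly when $h_0b_0+tb_1+Bh'=0$. This forces $\omega\|h'\|\ge|t|/\alpha_+$, and hence
$$F(h_1,\omega\|h'\|)\ge\psi(t):=\mathbb E(tg/\alpha_++1-t)_+. \tag{A.3}$$

Conversely, take $t=\Gamma$, let $h_0$ minimize $\|h_0b_0+\Gamma b_1\|$, and choose $h'$ of least norm. This gives a feasible point with $\omega\|h'\|\le\Gamma/\alpha_-$ and $\|h\|\le2\Gamma$. For this point,
$$F(h_1,\omega\|h'\|)\le F_*:=\frac\Gamma{\alpha_-}H(\alpha_*),$$
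and (A.1) shows that $F_*\ge e^{-3\Gamma}$.

**Step 4: Points near $x^*$ are not optimal.** Let $t_1=\Gamma/100$. Since $\alpha_+(1-100/\Gamma)\le\alpha_*(1-96/\Gamma)$, estimate (A.1) yields
$$\psi(t_1)=\frac{t_1}{\alpha_+}H\big(\alpha_+(1-100/\Gamma)\big)\ge\frac{\alpha_-}{100\,\alpha_+}\,e^{48/5}F_*\ge2F_*.$$
The function $\psi$ is convex and $\psi(\Gamma)\le F_*$. Thus $\psi(t)\ge2F_*$ for all $t\le t_1$.

By (A.2) and (A.3), every feasible point within distance $\Gamma/100$ of $x^*$ has $f\ge f(\bar x)+4F_*-4\mu\Gamma$. The point constructed in Step 3 has $f\le f(\bar x)+2F_*+4\mu\Gamma$, which is smaller. So every minimizer has error greater than $\Gamma/100$.

Finally, if $V_m\le f(\bar x)$, then $\hat x-\bar x\in\mathcal D(\bar x)$, and so $\|\hat x-\bar x\|\le4\|b_1\|/\sqrt m\le8$. The error would then be at most $9<\Gamma/100$, a contradiction. ∎

## References

- [AKtB04] A. Ashikhmin, G. Kramer, S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inf. Theory* 50 (2004).
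- [ALMT14] D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3 (2014).
- [BA18] S. Brugiapaglia, B. Adcock. Robustness to unknown error in sparse regularization. *IEEE Trans. Inf. Theory* 64 (2018).
- [BS26] D. Barzilai, O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675.
- [CLvdG22] G. Chinot, M. Löffler, S. van de Geer. On the robustness of minimum norm interpolators and regularized empirical risk minimizers. *Ann. Statist.* 50 (2022).
- [CMBK21] L. Chen, Y. Min, M. Belkin, A. Karbasi. Multiple descent: design your own generalization curve. *NeurIPS* (2021).
- [CRPW12] V. Chandrasekaran, B. Recht, P. A. Parrilo, A. S. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.* 12 (2012).
- [CRT06] E. J. Candès, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* 59 (2006).
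- [Don06] D. L. Donoho. Compressed sensing. *IEEE Trans. Inf. Theory* 52 (2006).
- [DPW09] R. DeVore, G. Petrova, P. Wojtaszczyk. Instance-optimality in probability with an ℓ₁-minimization decoder. *Appl. Comput. Harmon. Anal.* 27 (2009).
- [Fou14] S. Foucart. Stability and robustness of ℓ₁-minimizations with Weibull matrices and redundant dictionaries. *Linear Algebra Appl.* 441 (2014).
- [FR13] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.
- [GKM21] M. Genzel, G. Kutyniok, M. März. ℓ¹-analysis minimization and generalized (co-)sparsity: when does recovery succeed? *Appl. Comput. Harmon. Anal.* 52 (2021). arXiv:1710.04952.
- [GMS22] M. Genzel, M. März, R. Seidel. Compressed sensing with 1D total variation: breaking sample complexity barriers via non-uniform recovery. *Inf. Inference* 11 (2022). arXiv:2001.09952.
- [Gor85] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50 (1985).
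- [Gor88] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in ℝⁿ. *Lecture Notes in Math.* 1317 (1988).
- [KB26] G. Kur, P. Bizeul. Minimum norm interpolation via the local theory of Banach spaces: the role of 2-uniform convexity. arXiv:2603.28956.
- [KP26] G. Kur, R. Pathak. Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity. arXiv:2607.07694.
- [KR15] M. Kabanava, H. Rauhut. Analysis ℓ₁-recovery with frames and Gaussian measurements. *Acta Appl. Math.* 140 (2015).
- [KZSS21] F. Koehler, L. Zhou, D. J. Sutherland, N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting. *NeurIPS* (2021).
- [LR23] T. Liang, B. Recht. Interpolating classifiers make few mistakes. *J. Mach. Learn. Res.* 24 (2023).
- [LW21] Y. Li, Y. Wei. Minimum ℓ₁-norm interpolators: precise asymptotics and multiple descent. arXiv:2110.09502.
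- [MPTJ07] S. Mendelson, A. Pajor, N. Tomczak-Jaegermann. Reconstruction and subgaussian operators in asymptotic geometric analysis. *Geom. Funct. Anal.* 17 (2007).
- [Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206 (1986).
- [PV13] Y. Plan, R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inf. Theory* 59 (2013).
- [WDY22] G. Wang, K. Donhauser, F. Yang. Tight bounds for minimum ℓ₁-norm interpolation of noisy data. *AISTATS* (2022).
- [Woj10] P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.* 10 (2010).
- [ZSVS24] L. Zhou, J. B. Simon, G. Vardi, N. Srebro. An agnostic view on the cost of overfitting in (kernel) ridge regression. *ICLR* (2024).
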